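# Imperfect Targeting in Auction Design: Rank Errors Determine the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted sampling, introduced by Hu, Huang, Shen and Wang (EC 2021), lets a seller sample a buyer's prior on a chosen quantile interval of width at least $\Delta$. It presumes that the data are already sorted by value. This paper asks what survives when they are sorted by an unknown, imperfect score. The answer depends on one number $\Lambda$, which measures how far the score demotes the most valuable records. For $n$ buyers with values in $[0,1]$, a two-round algorithm that knows nothing about the score learns an $O(\epsilon)$-optimal auction from $\tilde O(\epsilon^{-1}+(\Lambda+n\Delta)\epsilon^{-2})$ samples per buyer. Conversely, for *every* monotone score, $\tilde\Omega(\epsilon^{-1}+\Lambda\epsilon^{-2})$ samples are necessary, even if the seller is told the joint law of the two ranks up to a constant factor in density. For instance, under a Gaussian copula with correlation $\rho$, the linear dependence on $n$ of i.i.d. sampling becomes $n^{2(1-\rho^2)/(2-\rho^2)}$, and this exponent is optimal for small $\epsilon$. We also show that one round of sampling can be polynomially worse than two.

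## 1 Introduction

Ada is about to auction a painting to a few collectors. For each of them, a survey firm keeps a panel of similar people, and it charges Ada for every panelist whose value she asks for. She cares most about the highest values, but the firm does not know who has them. It can only sort its panel by income, or by the output of some predictive model. How much is that ordering worth to Ada?

Two extreme cases have been studied. If the ordering is useless, Ada has the i.i.d. samples of Cole and Roughgarden [4]. For $n$ buyers with values in $[0,1]$, she then needs $\tilde\Theta(n\epsilon^{-2})$ samples per buyer to come within $\epsilon$ of the optimal revenue [9]. If the ordering is perfect, she has the targeted samples of Hu et al. [10]. They showed that $\tilde O(\epsilon^{-1}+n\Delta\epsilon^{-2})$ samples suffice when she can request any quantile interval of width at least $\Delta$.

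The second case asks a lot of the data holder, since sorting by value requires knowing the values. Moreover, its analysis relies on every sample lying in the requested quantile interval. With an imperfect ordering, a valuable record may be filed anywhere, and the seller does not know where the errors are. *How many targeted samples are needed when the targeting is wrong in an unknown way?*

### 1.1 Our Contributions

#### Imperfect Targeting Model

A record has a true quantile $Q$ and a score rank $S$. Both are uniform on $[0,1]$, and small means high. We call their joint law the *ranking*. The seller chooses an interval of $S$ and sees the value of a random record in it. Independence of $S$ and $Q$ gives the model of [4], and $S=Q$ gives the model of [10].

We measure a ranking by its *demotion*
$$\Lambda_0(\tau)=\max_{\tau\le\theta\le1}\frac{\mathbf E[(S-Q)^+\mid Q\le\theta]}{\theta}.$$
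The cutoff $\tau$ depends on the family of priors, and is $1/n$ for values in $[0,1]$. For $\tau=1$, the demotion is half of Spearman's footrule $\mathbf E|S-Q|$. The sample complexity is governed by a trimmed version $\Lambda=\Lambda_\epsilon(\tau)\le\Lambda_0(\tau)$, which forgives an $\epsilon$ fraction of each top segment. It is defined in Section 2.

#### Upper Bounds

Our algorithm works for every ranking and is told nothing about it, not even $\Lambda$. Table 1 gives its guarantees. Since $\Lambda\le1/\tau$, it always meets the i.i.d. bounds of [9] up to logarithmic factors. With $\Lambda=0$, it recovers the multi-buyer bounds of [10] and improves two of their additive terms. In between, rank errors cost no more than a wider window does. If each top segment is demoted by at most $d$ *on average*, then $\Delta$ is replaced by $\Delta+d$.

| Family | $\tau$ | I.i.d. samples [9] | Perfect ranking [10] | Unknown ranking |
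|---|---|---|---|---|
| $[0,1]$-bounded | $1/n$ | $n\epsilon^{-2}$ | $\epsilon^{-1}+n\Delta\epsilon^{-2}$ | $\epsilon^{-1}+(\Lambda+n\Delta)\epsilon^{-2}$ |
| $[1,H]$-bounded | $1/(nH)$ | $nH\epsilon^{-2}$ | $H^{1/2}\epsilon^{-1}+nH\Delta\epsilon^{-2}$ | $\epsilon^{-1}+(\Lambda+nH\Delta)\epsilon^{-2}$ |
| Regular | $\epsilon/(8n)$ | $n\epsilon^{-3}$ | $\epsilon^{-3/2}+n\Delta\epsilon^{-3}$ | $\epsilon^{-1}+\Lambda\epsilon^{-2}+n\Delta\epsilon^{-3}$ |
| MHR | $\tilde\Theta(1/n)$ | $n\epsilon^{-2}$ | $\epsilon^{-1}+n\Delta\epsilon^{-2}$ | $\epsilon^{-1}+(\Lambda+n\Delta)\epsilon^{-2}$ |

*Table 1: Upper bounds per buyer for loss $O(\epsilon)$, omitting logarithmic factors.*

The proof has three ingredients.

**Underestimates Can Be Combined.** We compute a lower confidence bound for every dyadic interval of ranks. For each value, we then use whichever partition of the ranks gives the largest total. This is safe whatever the ranking is.

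**Sorting Lemma.** Sorting a small pilot sample by value shows where the ranking errs. The observed displacement is at most a constant times the true one.

**Partition Lemma.** We spend the remaining samples in proportion to the observed displacement. Then every value has a partition into logarithmically many intervals, each of which is estimated accurately.

#### Lower Bounds

A ranking is *monotone* if better scores have stochastically higher values. For the two bounded families, we prove that $\tilde\Omega(\epsilon^{-1}+\Lambda\epsilon^{-2})$ samples are necessary for each monotone ranking. This holds even for a seller who knows that ranking up to a factor in $[\frac12,\frac32]$ in density. So for $\Delta=0$, our algorithm is optimal near every monotone ranking at once, up to logarithmic factors and a constant factor in the accuracy. We do not claim tightness for regular or MHR priors, or for the $\Delta$ term.

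| Ranking | $\Lambda_\epsilon(1/n)$ | Samples per buyer |
|---|---|---|
| A fraction $\beta\le\epsilon$ filed at random | $0$ | $\tilde\Theta(\epsilon^{-1})$ |
| A fraction $\beta\ge4\epsilon$ filed at random, $n\ge4$ | $\Theta(n\beta)$ | $\tilde\Theta(n\beta\epsilon^{-2})$ |
| Gaussian copula, fixed $\rho\in(0,1)$, $\epsilon\le1/n$ | $\tilde\Theta\big(n^{\frac{2(1-\rho^2)}{2-\rho^2}}\big)$ | $\tilde\Theta\big(n^{\frac{2(1-\rho^2)}{2-\rho^2}}\epsilon^{-2}\big)$ |

*Table 2: Examples with values in $[0,1]$ and $\Delta=0$, in the sense of Corollary 4.3. See Appendix A.3.*

Misfiled records are thus free until their share reaches the order of $\epsilon$, at which point the complexity jumps by a factor of $n$. Any fixed positive Gaussian correlation makes the dependence on $n$ sublinear. At $\rho=0.9$, the exponent is about $0.32$.

#### Single Buyer

The multi-buyer algorithms of [10] are nonadaptive. With an imperfect ranking, adaptivity matters even for one buyer. When $\Lambda_0(1)\le\epsilon$, two rounds need $\tilde O(\epsilon^{-1})$ samples, while one round needs $\Omega(\epsilon^{-3/2})$.

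### 1.2 Related Works

The closest work is that of Hu et al. [10], whose model we extend. We borrow their doubling over top segments and their use of hidden hills in lower bounds. Running Myerson's auction on a dominated empirical distribution is due to Roughgarden and Schrijvers [16] and Guo et al. [9]. Chen et al. [3] studied exact quantile queries. More recently, Jin et al. [11] studied tradeoffs between samples and pricing queries, and Kleinberg et al. [13] studied learning a distribution from samples conditioned on a fixed family of subsets. In these models the learner knows how a query relates to the values.

Devanur et al. [6] considered side information under the same monotonicity condition as ours. There, samples arrive passively and the auction uses the actual buyers' signals. Here, the score serves only to choose which data to buy.

Unequal allocation across strata goes back to Neyman [15]. Learning the allocation from the samples is also a known idea [2], and Kang et al. [12] combine a pilot sample with a proxy score. These works estimate a fixed aggregate over fixed strata. We need all quantiles at once, with relative accuracy in the tail, and our strata change with the quantile. Imperfect rankings also appear in ranked set sampling [5, 8], where records are ranked within small groups.

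Bai and Coester [1] measure predictions by displacement in the context of sorting. Instance optimality with constant slack in the accuracy is in the spirit of Valiant and Valiant [17]. To our knowledge, no earlier work bounds the sample complexity of auctions under imperfect targeting.

## 2 Preliminaries

### 2.1 Model

One item is sold to $n$ buyers with independent values from $\mathbf D=D_1\times\dots\times D_n$. Mechanisms are dominant strategy incentive compatible (DSIC) and individually rational (IR). We write $\mathrm{Rev}(M,\mathbf D)$ for the expected revenue of $M$, $\mathrm{Opt}(\mathbf D)$ for the optimal revenue, and $M_{\mathbf D}$ for Myerson's auction. The *loss* of $M$ is $\mathrm{Opt}-\mathrm{Rev}$ for $[0,1]$-bounded priors, and $1-\mathrm{Rev}/\mathrm{Opt}$ for the other families.

#### Imperfect Targeting

Each buyer has a *population*. It consists of a *ranking* $R$, which is a law of $(S,Q)\in[0,1]^2$ with uniform marginals, and a nonincreasing value function $v$. The buyer's prior is the law of $V=v(Q)$. The quantile of $y$ is $q(y)=\Pr[V\ge y]$. The events $\{V\ge y\}$ and $\{Q\le q(y)\}$ agree up to a null set.

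A *targeted sample* from an interval $I$ is an independent draw of $V$ conditioned on $S\in I$. The interval must have positive length, at least $\Delta$. The seller knows neither $R$ nor $v$, and different buyers may have different rankings. We count samples per buyer.

A ranking is *monotone* if $G_t(s):=\Pr[Q\le t\mid S=s]$ is nonincreasing in $s$ for every $t$. Only the lower bounds use this condition.

#### Demotion

For $\theta,t\in[0,1]$, let
$$h_\theta(t):=\Pr\big[Q\le\min\{t,\theta\},\ S>t\big].$$
This is the mass of top-$\theta$ records that belong before position $t$ but are filed after it. Define
$$\Lambda_\epsilon(\tau):=\max_{\tau\le\theta\le1}\ \frac1{\theta^2}\int_0^1\big(h_\theta(t)-\epsilon\theta\big)^+\,dt.\tag{1}$$
Since $\int_0^1h_\theta=\mathbf E[(S-Q)^+\mathbf 1\{Q\le\theta\}]$, the case $\epsilon=0$ agrees with the introduction. Also,
$$\Lambda_0(\tau)-\epsilon/\tau\le\Lambda_\epsilon(\tau)\le\Lambda_0(\tau)\le1/\tau.$$
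Let $\oplus$ denote symmetric difference. Because $S$ and $Q$ have the same marginal,
$$\Pr\big[\{S\le t\}\oplus\{Q\le t\}\big]=2h_\theta(t)\qquad\text{for }t\le\theta.\tag{2}$$

### 2.2 Technical Preliminaries

#### Myerson's Theory

We use the following standard facts [14]. Each buyer has an ironed virtual value $\bar\varphi_i(v_i)\le v_i$, and $\mathrm{Opt}(\mathbf D)=\mathbf E\max_i\bar\varphi_i(v_i)^+$. In a DSIC and IR mechanism $(\mathbf x,\mathbf p)$, for every fixed $\mathbf v_{-i}$ we have $\mathbf E[p_i]\le\mathbf E[x_i\bar\varphi_i]$. A single-buyer mechanism earns at most as much as a random posted price with the same allocation rule.

#### Monotonicity and Truncation

We write $\mathbf D\succeq\mathbf E$ for coordinatewise first-order stochastic dominance.

**Lemma 2.1** (Devanur et al. [6]). *If $\mathbf D\succeq\mathbf E$, then $\mathrm{Rev}(M_{\mathbf E},\mathbf D)\ge\mathrm{Opt}(\mathbf E)$. In particular, $\mathrm{Opt}(\mathbf D)\ge\mathrm{Opt}(\mathbf E)$.*

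**Lemma 2.2** ([9]; see [10, Lemma 3.11]). *Capping all values at $B\cdot\mathrm{Opt}(\mathbf D)$ reduces the optimal revenue by at most $\epsilon\,\mathrm{Opt}(\mathbf D)$. Here $B=H$ for $[1,H]$-bounded priors, $B=8/\epsilon$ for regular priors, and $B=O(\log(2/\epsilon))$ for monotone hazard rate (MHR) priors.*

Throughout, $\tau:=1/(nB)$, with $B=1$ for $[0,1]$-bounded priors. The next two lemmas are routine and are proved in Appendix A.

**Lemma 2.3.** *Replacing each value by $0$ independently with probability $\alpha$ retains at least a $1-\alpha$ fraction of the optimal revenue.*

#### Bernstein's Inequality

**Lemma 2.4.** *Take $N$ independent targeted samples of one buyer, possibly from different intervals. Let $N(y)$ count those that are at least $y$, and let $\bar N(y)=\mathbf E N(y)$. For $L\ge6$, with probability at least $1-2(N+1)e^{-L/2}$, every $y$ satisfies*
$$|N(y)-\bar N(y)|\le\sqrt{L\min\{\bar N(y),N-\bar N(y)\}}+L.$$

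## 3 Upper Bounds: Key Ingredients and Algorithm

The algorithm takes a power of two $K\ge2$, the cutoff $\tau$, and a failure probability $\delta$. Set $L:=2\ln\big(24nK^2/(\tau\delta)\big)$. Logarithms written $\log$ have base two.

**Theorem 3.1.** *Algorithm 1 takes $O(K\log K\log(2/\tau))$ samples per buyer, in two rounds. Let $0<\epsilon<1/25$, and suppose that every buyer's ranking has $\Lambda_\epsilon(\tau)\le\Lambda$. If*
$$K\ge200^2\,L\log^2(K/\tau)\left(\frac1\epsilon+\frac{\Lambda+2\Delta/\tau}{\epsilon^2}\right),\tag{3}$$
*then with probability at least $1-\delta$ its loss is at most $25\epsilon$. This holds for $[0,1]$-bounded, $[1,H]$-bounded, regular and MHR priors.*

We first remove $\Delta$. If $\Delta>0$, cut $[0,1]$ into $\lfloor1/\Delta\rfloor$ equal blocks, whose length lies in $[\Delta,2\Delta]$. Let $S'$ be a fresh uniform point of the block containing $S$. To sample given $S'\in I$, pick a uniform point of $I$ and request its block. Replacing $S$ by $S'$ increases $h_\theta(t)$ by at most $\Pr[Q\le\theta,\ S\le t<S']$, whose integral over $t$ is at most $2\Delta\theta$. So $\Lambda_\epsilon(\tau)$ grows by at most $2\Delta/\tau$. From now on we assume $\Delta=0$.

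For an interval $J$, let $a_J(y):=\Pr[S\in J,\ V\ge y]$. Suppose that we draw $N_J$ samples from $J$, and that a fraction $\hat p$ of them are at least $y$. With $\omega=L/N_J$, define
$$\ell_J(y):=|J|\cdot\min\{p\in[0,1]:p+g(p)\ge\hat p\},\qquad g(p):=\sqrt{\omega\min\{p,1-p\}}+\omega.\tag{4}$$
Let $\mathcal T:=\{1,\frac12,\frac14,\dots\}\cap[\tau,1]$ be the set of *scales*.

> **Algorithm 1: Dominated Empirical Myerson Auction from an Imperfect Ranking**
>
> For each buyer and each $\theta\in\mathcal T$:
>
> 1. *Round 1.* Cut $(0,\theta]$ into equal cells $1,\dots,K$, and draw one pilot sample $V_j$ from each cell $j$. Sort the samples in decreasing order, breaking ties by increasing $j$. Let $\pi(j)$ be the position of $V_j$.
> 2. Consider the $2K-1$ dyadic intervals $J$ obtained by repeatedly halving $(0,\theta]$ down to single cells. If $J$ has $c_J$ cells, let $b_J:=\#\{j\in J:|\pi(j)-j|\ge c_J\}$. Let $W:=\sum_Jc_Jb_J$.
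> 3. *Round 2.* Draw $N_J:=c_J+\lceil Kc_Jb_J/W\rceil$ fresh samples from each $J$, where $0/0=0$. If $\theta<1$, also draw $K$ samples from the block $(\theta,2\theta]$. Compute (4) for all these intervals.
>
> For each buyer, let $E_i$ be the distribution on $[0,\infty)$ whose quantile at $y>0$ is
> $$\hat q(y):=\max_{\theta\in\mathcal T}\Big(\max_{\mathcal P}\sum_{J\in\mathcal P}\ell_J(y)+\sum_{x\in\mathcal T,\ \theta\le x<1}\ell_{(x,2x]}(y)\Big),$$
> where $\mathcal P$ ranges over partitions of $(0,\theta]$ into the dyadic intervals of step 2. Output $M_{\mathbf E}$.

Each scale uses at most $K(\log K+6)$ samples. The function $\hat q$ is a nonincreasing, left-continuous step function that vanishes above the largest sample, so $E_i$ is well defined. The inner maximum can be computed by dynamic programming on the dyadic tree.

#### The Good Event

Fix a buyer and a scale. Let $(S_j,Q_j)$ be the hidden ranks of pilot sample $j$, and put $Z_j:=|\min\{Q_j,\theta\}-S_j|/\theta\in[0,1]$. We require the following.

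- The bound of Lemma 2.4 holds for the pilot samples in each dyadic $J$, and for each set of second-round samples.
- We have $\sum_jZ_j\le2\,\mathbf E\sum_jZ_j+L$. By Bernstein's inequality, this fails with probability at most $e^{-L/2}$.

For the second-round samples, we apply Lemma 2.4 conditionally on the pilot. There are at most $4K$ requirements per buyer and scale. Each involves at most $2K$ samples, so each fails with probability at most $6Ke^{-L/2}$. Since $|\mathcal T|\le1/\tau$, all of them hold with probability at least $1-\delta$.

We assume this event and (3) for the rest of the section. Put
$$\eta:=\sqrt{L(\Lambda+\epsilon)/K}.$$
Then (3) gives $\eta\le\epsilon/(200\log(K/\tau))$ and $L/K\le\epsilon$. The latter implies $L/K\le\eta$.

### 3.1 Ingredient 1: Underestimates Can Be Combined

**Lemma 3.2.** *Let $w_J:=|J|L/N_J$. For every interval $J$ sampled in round 2 and every $y$, we have $0\le\ell_J\le a_J$, and*
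$$a_J-\ell_J\le4\sqrt{w_J\min\{a_J,|J|-a_J\}}+5w_J,\qquad a_J-\ell_J\le9\sqrt{w_Ja_J}.$$
*Consequently, $\hat q(y)\le q(y)$ for all $y>0$.*

*Proof.* Let $p=a_J/|J|$ and $p'=\ell_J/|J|$. Lemma 2.4 gives $|\hat p-p|\le g(p)$. So $p$ is feasible in (4), and $p'\le p$.

Let $d=p-p'$. Since $p'+g(p')\ge\hat p\ge p-g(p)$, we have
$$d\le g(p)+g(p')\le2g(p)+\sqrt{\omega d}\le2g(p)+\tfrac12(\omega+d).$$
Thus $d\le4g(p)+\omega$, which is the first bound. It implies the second when $p\ge\omega$. When $p<\omega$, use $d\le p\le\sqrt{\omega p}$.

Finally, each candidate in the definition of $\hat q$ sums $\ell_J$ over a partition of $(0,1]$. The corresponding $a_J$ sum to $q(y)$. ∎

The analysis is therefore free to choose a convenient scale and partition for each $y$.

### 3.2 Ingredient 2: Sorting Lemma

**Lemma 3.3** (Sorting Lemma). *At every scale, $W\le21K^2(\Lambda+\epsilon)$.*

*Proof.* Cell $j$ contributes to $W$ distinct powers of two, each at most $|\pi(j)-j|$. Hence $W\le2\sum_j|\pi(j)-j|$.

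We use the fact that matching two lists of reals in sorted order minimizes the sum of absolute differences. Let $\pi'$ rank the pilot samples by increasing $Q_j$. Both $\pi$ and $\pi'$ assign the same set of positions to each group of equal values, and $\pi$ does so in increasing order of $j$. Thus $\sum_j|\pi(j)-j|\le\sum_j|\pi'(j)-j|$.

Let $x_j:=K\min\{Q_j,\theta\}/\theta$. These numbers are sorted by $\pi'$, so $\sum_j|x_j-\pi'(j)|\le\sum_j|x_j-j|$. Also, $|x_j-j|\le1+KZ_j$. The triangle inequality now gives
$$W\le4\sum_j|x_j-j|\le4K+4K\sum_jZ_j.$$
By (2) and (1),
$$\mathbf E\sum_jZ_j\le\frac K{\theta^2}\,\mathbf E\big|\min\{Q,\theta\}-\min\{S,\theta\}\big|=\frac{2K}{\theta^2}\int_0^\theta h_\theta(t)\,dt\le2K(\Lambda+\epsilon).$$
Therefore $W\le16K^2(\Lambda+\epsilon)+5KL$. The lemma follows from $L\le\epsilon K$. ∎

### 3.3 Ingredient 3: Partition Lemma

**Lemma 3.4** (Partition Lemma). *For every scale $\theta$ and value $y$, some dyadic partition $\mathcal P$ of $(0,\theta]$ satisfies*
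$$\sum_{J\in\mathcal P}\big(a_J(y)-\ell_J(y)\big)\le192\,\theta\eta\log K.$$

*Proof.* Let $k$ be the number of pilot samples that are at least $y$. Then $V_j\ge y$ if and only if $\pi(j)\le k$. Consider a dyadic interval with cells $r+1,\dots,r+c$, where $c$ divides $r$. Call it *far right* if $r\ge k+c-1$, *far left* if $r\le k+1-2c$, and *near* otherwise.

At most three intervals of each size are near, and no single cell is near. So the maximal far intervals form a partition $\mathcal P$ with at most $6\log K$ parts.

Suppose $J$ is far right. If $j\in J$ and $V_j\ge y$, then $j-\pi(j)\ge r+1-k\ge c_J$. So at most $b_J$ pilot samples in $J$ are at least $y$. Symmetrically, if $J$ is far left, at most $b_J$ of them are below $y$.

The expectation $\mu$ of this count is $Ka_J/\theta$ in the first case and $K(|J|-a_J)/\theta$ in the second. Lemma 2.4 gives $\mu\le b_J+\sqrt{L\mu}+L$, and hence $\mu\le2b_J+3L$. Therefore
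$$\min\{a_J,|J|-a_J\}\le\frac\theta K(2b_J+3L).$$

We have $|J|=\theta c_J/K$. The two terms of $N_J$ give, respectively,
$$w_J\le\frac{\theta L}K\le\theta\eta,\qquad w_Jb_J\le\frac{\theta LW}{K^2}.$$
Together with Lemma 3.3, these yield
$$w_J\min\{a_J,|J|-a_J\}\le\theta^2\Big(\frac{2LW}{K^3}+\frac{3L^2}{K^2}\Big)\le45\,\theta^2\eta^2.$$
By Lemma 3.2, each part has error at most $(4\sqrt{45}+5)\theta\eta\le32\theta\eta$. ∎

### 3.4 Proof of Theorem 3.1

**Lemma 3.5.** *For every buyer and every $y>0$, we have $0\le q(y)-\hat q(y)\le12\epsilon\,(q(y)+\tau)$.*

*Proof.* The first inequality is in Lemma 3.2. For the second, let $\theta$ be the smallest scale that is at least $2q(y)$, or $\theta=1$ if there is none. Then $\theta\le4(q(y)+\tau)$. Lemma 3.4 handles the ranks in $(0,\theta]$.

If $\theta<1$, it remains to handle the blocks $(x,2x]$ with $x\ge\theta$. Let $A_x:=\Pr[V\ge y,\ S>x]$. Since $q(y)\le\theta/2$, we have $A_x\le h_\theta(t)$ for all $t\in[x/2,x]$. So (1) gives
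$$\frac x2(A_x-\epsilon\theta)\le\Lambda\theta^2.$$
If $A_x>2\epsilon\theta$, then $xA_x\le4\Lambda\theta^2$. By Lemma 3.2, this block has error at most $9\sqrt{xLA_x/K}\le18\theta\eta$. Once $A_x\le2\epsilon\theta$, this block and all later ones have total error at most $A_x$, because every $\ell_J$ is nonnegative. Altogether,
$$q(y)-\hat q(y)\le192\,\theta\eta\log K+18\,\theta\eta\log(1/\tau)+2\epsilon\theta\le3\epsilon\theta.\qquad∎$$

*Proof of Theorem 3.1.* Let $\alpha=12\epsilon$. Let $\bar v=1$ for $[0,1]$-bounded priors, and $\bar v=B\cdot\mathrm{Opt}(\mathbf D)$ otherwise.

Form $\mathbf D'$ by capping values at $\bar v$ and then replacing each by $0$ with probability $\alpha$. Form $\mathbf D''$ by moving the top $\alpha\tau$ mass of each $D'_i$ to $0$. Lemma 3.5 gives $\mathbf D\succeq\mathbf E\succeq\mathbf D''$.

The distributions $\mathbf D'$ and $\mathbf D''$ are within $n\alpha\tau$ in total variation, and the revenue of $M_{\mathbf D'}$ on either lies in $[0,\bar v]$. By Lemma 2.1,
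$$\mathrm{Rev}(M_{\mathbf E},\mathbf D)\ge\mathrm{Opt}(\mathbf E)\ge\mathrm{Opt}(\mathbf D'')\ge\mathrm{Opt}(\mathbf D')-\alpha n\tau\bar v.$$
Lemmas 2.2 and 2.3 give $\mathrm{Opt}(\mathbf D')\ge(1-\alpha)(1-\epsilon)\mathrm{Opt}(\mathbf D)$. The factor $n\tau\bar v$ equals $1$ in the additive case and $\mathrm{Opt}(\mathbf D)$ otherwise. So the loss is at most $2\alpha+\epsilon=25\epsilon$. ∎

## 4 Lower Bounds: Every Monotone Ranking

To discuss a single ranking $R$, we specify how much the seller knows about it. Let $(S,X)$ have a law whose density with respect to $R$ lies in $[\frac12,\frac32]$, with $S$ still uniform. Let $F$ be the distribution function of $X$, which is continuous and strictly increasing. We call the law of $(S,F(X))$ a *tilt* of $R$. Any nonincreasing function of $X$ defines a population with this ranking. In particular, $R$ is a tilt of itself.

Let $c_0:=1/40000$.

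**Theorem 4.1.** *Let $R$ be a monotone ranking and $0<\epsilon<1/150$. Consider $[0,1]$-bounded priors with $n\ge1$, or $[1,H]$-bounded priors with $n,H\ge2$. Suppose that an algorithm has loss at most $c_0\epsilon$ with probability at least $2/3$ whenever all buyers' rankings are tilts of $R$. Then its budget per buyer is*
$$\Omega\left(\frac1\epsilon+\frac{\Lambda_\epsilon(\tau)}{\epsilon^2\log^2(1/(\epsilon\tau))}\right),$$
*where $\Lambda_\epsilon$ refers to $R$. This holds even if the algorithm knows $R$, is fully adaptive, and may condition on an exact rank $S=s$.*

Monotonicity cannot simply be dropped. The ranking $S=1-Q$ has large demotion, but it is perfect for a seller who knows it.

The next lemma shows that Theorem 3.1 gives a matching bound on the same instances.

**Lemma 4.2.** *If $R'$ is a tilt of $R$, then $\Lambda_{6\epsilon}(\tau)$ for $R'$ is at most $12$ times $\Lambda_\epsilon(\tau)$ for $R$. This includes $\epsilon=0$.*

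*Proof.* Use primes for the tilted law, and let $\bar\theta=\min\{2\theta,1\}$. We show that $h'_\theta\le3h_{\bar\theta}$.

For $t>\bar\theta$, this holds because $F(X)\le\theta$ implies $X\le2\theta$.

For $t\le\bar\theta$, consider the events $A=\{F(X)\le t\}$, $C=\{X\le t\}$ and $T=\{S\le t\}$. The first two are nested, and $\Pr'[A]=\Pr'[T]$. Hence $\Pr'[A\oplus C]\le\Pr'[T\oplus C]$. By (2),
$$h'_\theta(t)\le\tfrac12\Pr{}'[A\oplus T]\le\Pr{}'[T\oplus C]\le3h_{\bar\theta}(t).$$

It follows that $(h'_\theta-6\epsilon\theta)^+\le3(h_{\bar\theta}-\epsilon\bar\theta)^+$. Integrate and use $\bar\theta^2\le4\theta^2$. ∎

**Corollary 4.3.** *In the setting of Theorem 4.1 with $\Delta=0$, let $m=\epsilon^{-1}+\Lambda_\epsilon(\tau)\epsilon^{-2}$. On the tilts of $R$, Algorithm 1 attains loss $150\epsilon$ with $\tilde O(m)$ samples per buyer. Every algorithm needs $\tilde\Omega(m)$ samples per buyer to attain loss $c_0\epsilon$.*

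### 4.1 From Auctions to Testing

Fix parameters with
$$\theta\in[\tau,1],\qquad\gamma:=\epsilon\theta/2\ \le\ u\ \le\ \min\{4\theta,1\}.\tag{5}$$
Let $t_0:=\min\{4u,1\}$ and $y_0:=(u/2+\gamma/8)/t_0$. The *flat population* has ranking $R$ and value function
$$v_0(x):=\begin{cases}\max\big\{y_0,\min\{1,u/(2x)\}\big\}&x\le t_0,\\0&x>t_0.\end{cases}$$
The price $y_0$ earns $u/2+\gamma/8$, and every higher price earns at most $u/2$.

A *hill* is a population with values in $\{0\}\cup[y_0,1]$ such that $\Pr[V>0]\le t_0+\gamma$, and such that $\Pr[V\ge u/(2t)]\ge t+\gamma$ for some $t\in[u/2,u]$.

A hill has optimal revenue at least $u/2+\gamma/2$. On the other hand, a price of at most $y_0$ earns at most $u/2+9\gamma/32$ on it. Indeed, either $t_0=1$, so the sale probability cannot exceed $t_0$, or $t_0=4u$ and $y_0\le5/32$.

Now view a single-buyer mechanism as a random posted price, and suppose that it serves the value $y_0$ with probability $z$. We have shown that
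$$\text{it loses at least }(1-z)\gamma/8\text{ on the flat population, and at least }z\gamma/8\text{ on a hill.}\tag{6}$$

In the next lemma, a *transcript* includes the algorithm's randomness. For $[1,H]$-bounded priors, every value $y$ is replaced by $1+(H-1)y$.

**Lemma 4.4** (Hill Lemma). *Fix an algorithm and a distribution over hills. Suppose that for every buyer $i$, and every choice of the other populations, the transcripts when $i$ is flat and when $i$ is a random hill are within $1/5$ in total variation. Then on some instance made of flat populations, these hills, and buyers with value $0$, the loss exceeds $c_0\epsilon$ with probability more than $1/3$.*

*Proof.* **Decoupling the buyers.** Let $O_i$ be the event that all buyers other than $i$ have value $0$. Let $O$ be the event that at least two values are positive. Since $\bar\varphi_i(0)^+=0$, the facts in Section 2.2 give
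$$\mathrm{Opt}(\mathbf D)=\mathbf E\big[\mathbf 1_O\max_i\bar\varphi_i^+\big]+\sum_i\Pr[O_i]\,\mathrm{Opt}(D_i).$$
Since $O_i$ depends only on $\mathbf v_{-i}$, they also give
$$\sum_i\mathbf E[p_i\mathbf 1_{O_i^c}]\le\sum_i\mathbf E[x_i\bar\varphi_i^+\mathbf 1_{O_i^c}]\le\mathbf E\big[\mathbf 1_O\max_i\bar\varphi_i^+\big].$$
Therefore, every DSIC and IR mechanism satisfies
$$\mathrm{Opt}(\mathbf D)-\mathrm{Rev}(M,\mathbf D)\ge\sum_i\Pr[O_i]\big(\mathrm{Opt}(D_i)-\mathbf E\,p_i(v_i,\mathbf 0)\big),\tag{7}$$
and each summand is nonnegative.

**Values in $[0,1]$.** Activate $k=\min\{n,\lceil1/(10u)\rceil\}$ buyers, and give the rest value $0$. Independently, make each active buyer flat or a random hill with equal probability. An active buyer has a positive value with probability at most $5u$. So $\Pr[O_i]\ge1/2$ for active $i$.

Let $z_i=x_i(y_0,\mathbf 0)$ in the output mechanism. Let $Y_i=1-z_i$ if $i$ is flat, and $Y_i=z_i$ otherwise. The hypothesis gives $\mathbf EY_i\ge2/5$. As $Y_i\le1$, it follows that $\sum_iY_i\ge k/20$ with probability more than $1/3$. In that event, (6) and (7) bound the loss below by $k\gamma/320$.

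Finally, (5) and $\theta\ge1/n$ give $k\ge1/(40\theta)$. So the loss is at least $\epsilon/25600$. Averaging yields a fixed instance.

**Values in $[1,H]$.** Use the same construction with $k=\min\{n-1,\lceil1/(10u)\rceil\}$, and transform the values. A mechanism $(\mathbf x,\mathbf p)$ for the transformed values gives a DSIC and IR mechanism $(\mathbf x,(\mathbf p-\mathbf x)/(H-1))$ for the original ones. Its revenue is at least $(\mathrm{Rev}-1)/(H-1)$.

Conversely, we can transform the original optimal auction and sell any unsold item to an inactive buyer at price $1$. So the transformed optimum is $1+(H-1)\mathrm{Opt}_0$, where $\mathrm{Opt}_0\le5uk$ is the original optimum. With probability more than $1/3$, the relative loss is then at least
$$\frac{(H-1)k\gamma/320}{1+5(H-1)uk}\ge\frac\gamma{320\,(\max\{4\tau,10u\}+5u)}\ge\frac\epsilon{38400}.\qquad∎$$

### 4.2 Hills from Tilts

Let
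$$\sigma_t(s):=\min\{G_t(s),1-G_t(s)\},\qquad e(t):=\int_0^1\sigma_t(s)\,ds.$$
Take $t\in[u/2,u]$ and a function $\mu_t$ with $0\le\mu_t\le\sigma_t/2$ and $\int_0^1\mu_t=\gamma$. Given $S=s$, reweight $R$ by $1+\mu_t(s)/G_t(s)$ on $\{X\le t\}$, and by $1-\mu_t(s)/(1-G_t(s))$ on $\{X>t\}$. Where $\sigma_t(s)=0$, change nothing.

This is a tilt. It raises $\Pr[X\le t]$ by $\gamma$ and raises no probability by more. So $V=v_0(X)$ is a hill.

A sample at rank $s$ has Kullback–Leibler divergence, from the flat population to this hill, at most
$$\mathrm{KL}\big(\mathrm{Ber}(G_t)\,\|\,\mathrm{Ber}(G_t+\mu_t)\big)\le\frac{\mu_t^2}{(G_t+\mu_t)(1-G_t-\mu_t)}\le\frac{4\mu_t(s)^2}{\sigma_t(s)}.\tag{8}$$

Suppose that $t$ is random, and that the expectation of the right side of (8) is at most $\kappa$ for every $s$. By the chain rule, $m$ adaptive samples have expected divergence at most $m\kappa$. By Pinsker's inequality and convexity, the transcripts are within $\sqrt{m\kappa/2}$ in total variation. Lemma 4.4 then forces
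$$m>\frac2{25\kappa}.\tag{9}$$

The next lemma says that each rank $s$ is informative mainly about nearby thresholds.

**Lemma 4.5.** *If $R$ is monotone, then for all $s$, $t$ and $\theta$,*
$$h_\theta(t)\le e(t)\le t,\qquad\sigma_t(s)\big(|s-t|+e(t)\big)\le2e(t).$$

*Proof.* We have $e(t)\le\int_0^1G_t=t$. Let $s_t$ be a point where $G_t$ crosses $1/2$, taken to be $0$ or $1$ if it does not cross. Then $e(t)=\Pr[\{S\le s_t\}\oplus\{Q\le t\}]$, and so $|s_t-t|\le e(t)$. By (2),
$$2h_\theta(t)\le2h_1(t)\le e(t)+|s_t-t|\le2e(t).$$

The function $\sigma_t$ is nondecreasing before $s_t$ and nonincreasing after it. Hence $\sigma_t(s)|s-s_t|\le e(t)$. Adding $\sigma_t(s)(|s_t-t|+e(t))\le\frac12\cdot2e(t)$ gives the last claim. ∎

### 4.3 Proof of Theorem 4.1

Let $m$ be the budget per buyer.

**The term $1/\epsilon$.** Take $\theta=1$ and $u=1/2$. Draw $t$ uniformly from $[\frac14,\frac12]$. Keep the ranking $R$, and raise $v_0$ to $u/(2t)$ on $(t,t+\gamma]$. This is a hill.

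Couple it with the flat population. The transcripts agree unless a sampled record has $Q\in(t,t+\gamma]$. In the flat run, $t$ is independent of the samples, so this has probability at most $4\gamma m$. Lemma 4.4 gives $m>1/(10\epsilon)$.

**The term $\Lambda/\epsilon^2$.** Assume that $\Lambda=\Lambda_\epsilon(\tau)>0$, and let $\theta$ attain the maximum in (1). At least half of the integral in (1) comes from $t\le4\theta$, or at least half comes from $t>4\theta$.

*Case 1: nearby errors.* Let $U:=\{t\le\min\{4\theta,1\}:e(t)>\epsilon\theta\}$. By Lemma 4.5, $\int_Ue\ge\Lambda\theta^2/2$ and $U\subseteq(\epsilon\theta,4\theta]$. So $U$ is covered by at most $\log(8/\epsilon)$ intervals $(u/2,u]$ that satisfy (5). For one of them, the set $U'=U\cap(u/2,u]$ has
$$\Gamma:=\int_{U'}e(t)\,dt\ge\frac{\Lambda\theta^2}{2\log(8/\epsilon)}.$$

Draw $t\in U'$ with density $e(t)/\Gamma$, and let $\mu_t:=\gamma\sigma_t/e(t)$. This is admissible because $e(t)>2\gamma$. For every $s$, Lemma 4.5 bounds the expectation of (8) by
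$$\frac{4\gamma^2}\Gamma\int_{U'}\frac{\sigma_t(s)}{e(t)}\,dt\le\frac{4\gamma^2}\Gamma\int_{u/2}^u\frac{2\,dt}{|s-t|+\epsilon\theta}\le\frac{16\gamma^2}\Gamma\ln(1+1/\epsilon).$$
The last step uses $u/2\le2\theta$. Hence $\kappa=O(\epsilon^2\log^2(1/\epsilon)/\Lambda)$, and (9) applies.

*Case 2: distant errors.* There is an $x\in[4\theta,1]$ with
$$h_\theta(x)>\epsilon\theta\qquad\text{and}\qquad xh_\theta(x)\ge\frac{\Lambda\theta^2}{2\ln(1/\theta)}.$$
Otherwise, the integral over $[4\theta,1]$ would be less than $\Lambda\theta^2/2$.

Take $t=u=\theta$, and write $G=G_\theta$. Monotonicity gives $G(s)\le\theta/s$, so $\sigma_t(s)=G(s)$ for $s>x/2$. Define
$$f(s):=\min\{G(s),G(x)\}\,\mathbf 1\{s>x/2\},\qquad\Gamma:=\int_0^1f=\frac x2G(x)+h_\theta(x).$$
Since $\Gamma>2\gamma$, the function $\mu_t:=\gamma f/\Gamma$ is admissible. For every $s$, the bound (8) is at most
$$\frac{4\gamma^2G(x)}{\Gamma^2}\le\frac{8\gamma^2}{x\Gamma}\le\frac{8\gamma^2}{xh_\theta(x)}\le\frac{4\epsilon^2\ln(1/\tau)}\Lambda.$$
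Again (9) gives the claimed bound. ∎

## 5 Single Buyer: Two Rounds Beat One

For one buyer with values in $[0,1]$, we have $\tau=1$ and $\Lambda_0(1)=\frac12\mathbf E|S-Q|$. Let $\Delta=0$. If $\Lambda_0(1)\le\lambda$, Theorem 3.1 needs $\tilde O(\epsilon^{-1}+\lambda\epsilon^{-2})$ samples. A seller who must place all orders in advance pays for $\sqrt\lambda$ instead of $\lambda$.

**Theorem 5.1.** *Let $0<\epsilon<1/150$ and $8\epsilon^2\le\lambda\le1/8$. Suppose that a nonadaptive algorithm has loss at most $c_0\epsilon$ with probability at least $2/3$ on every $[0,1]$-bounded population with $\Lambda_0(1)\le\lambda$. Then it takes $\Omega(\sqrt\lambda\,\epsilon^{-2})$ samples.*

*Proof.* Let $b=\sqrt{\lambda/2}\in[2\epsilon,\frac14]$. The interval $[\frac14,\frac12]$ contains at least $1/(8b)$ disjoint blocks of length $b$. The ranks of the $m$ sampled records have a law that does not depend on the instance. So some block $I$ receives at most $8bm$ of them in expectation.

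Define $R$ by setting $S=Q$ outside $I$, and making $S$ and $Q$ independent and uniform inside $I$. Its demotion is $b^2/6$. By Lemma 4.2, each of its tilts has demotion at most $2b^2=\lambda$.

Take $\theta=1$ and $u=1/2$, and let $t$ be the midpoint of $I$. Then $\sigma_t=1/2$ on $I$, so $\mu_t=(\gamma/b)\mathbf 1_I$ is admissible. By (8), the transcripts have divergence at most
$$8bm\cdot\frac{8\gamma^2}{b^2}=\frac{16m\epsilon^2}b.$$
By Pinsker's inequality and Lemma 4.4, this must exceed $2/25$. Hence $m>b/(200\epsilon^2)$. ∎

## A Missing Proofs

### A.1 Proof of Lemma 2.3

Replace each bid of $0$ by an independent draw of the original value, conditioned on the modified value being $0$. Run the original optimal auction on the result. Buyers who bid $0$ receive nothing and pay nothing. This mechanism is DSIC and IR.

The simulated profile, together with the set of zero bids, has the same law as the original profile together with the set of zero modified values. A buyer whose original value is $0$ pays nothing in any case. Each other payment is cancelled with probability $\alpha$, independently of the original profile. ∎

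### A.2 Proof of Lemma 2.4

Let $Q_1,\dots,Q_N$ be the hidden quantiles. They have no atoms, so for each $k=0,\dots,N$ there is a $t_k$ with $\sum_j\Pr[Q_j\le t_k]=k$. The count $\#\{j:Q_j\le t_k\}$ has variance at most $\min\{k,N-k\}$. By Bernstein's inequality [7], it is within $\sqrt{L\min\{k,N-k\}}+L/3$ of $k$, except with probability $2e^{-L/2}$. Take a union bound over $k$.

Almost surely, whenever $k\le\bar N(y)\le k+1$, the count $N(y)$ lies between the counts at $t_k$ and $t_{k+1}$. This adds at most $1+\sqrt L$ to the error. Finally, $1+\sqrt L+L/3\le L$ for $L\ge6$. ∎

### A.3 The Examples in Table 2

**Random misfiling.** With probability $\beta$, let $S$ be independent of $Q$. Otherwise let $S=Q$. This ranking is monotone, and
$$h_\theta(t)=\beta\min\{t,\theta\}(1-t)\le\beta\theta.$$
So $\Lambda_\epsilon(1/n)=0$ if $\beta\le\epsilon$, and always $\Lambda_\epsilon(1/n)\le n\beta$.

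Now suppose $\beta\ge4\epsilon$ and $n\ge4$, and take $\theta=1/n$. On $[\frac14,\frac12]$ we have $h_\theta-\epsilon\theta\ge\beta\theta/4$. Hence $\Lambda_\epsilon(1/n)\ge n\beta/16$.

**Gaussian copula.** Let $\bar\Phi$ be the standard normal tail function. Let $S=\bar\Phi(\xi)$ and $Q=\bar\Phi(\zeta)$, where $\xi$ and $\zeta$ are standard normal with correlation $\rho\in(0,1)$. Given $\xi$, the variable $\zeta$ is normal with mean $\rho\xi$ and fixed variance, so the ranking is monotone.

Put $a=\rho^2/(2-\rho^2)$. For an independent standard normal $\xi'$,
$$\mathbf E[S\mid\zeta]=\Pr[\xi'>\xi\mid\zeta]=\bar\Phi(\sqrt a\,\zeta).$$
By the usual normal tail estimates, $\mathbf E[S\mid Q=x]$ equals $x^a$ up to powers of $\log(2/x)$ and constants depending on $\rho$. It is increasing in $x$, so $\mathbf E[S\mid Q\le\theta]$ equals $\theta^a$ in the same sense.

Replacing $S$ by $(S-Q)^+$ changes this expectation by at most $\theta$. Therefore, as $n$ grows,
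$$\Lambda_0(1/n)=\tilde\Theta(n^{1-a}),\qquad1-a=\frac{2(1-\rho^2)}{2-\rho^2}.$$
This gives the upper bound for every $\epsilon$. For $\epsilon\le1/n$, we also have $\Lambda_\epsilon(1/n)\ge\Lambda_0(1/n)-1$, so Theorem 4.1 gives the matching lower bound. ∎
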